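# Square-root regret of regenerative particle Thompson sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Thompson sampling replaces the posterior with a finite population and discards each observation once it has been scored. A frozen population can incur linear regret. Killing unlikely particles and regenerating them near the survivors helps in experiments, but this strategy has lacked a regret guarantee. In this work, we give a regeneration rule that has one. It uses $O(d\log T)$ particles in dimension $d$, stores no data and computes no derivatives. For every well-specified model with a positive log-concave likelihood and a mild continuity property, its cumulative squared Hellinger error is $\tilde O(d^3)$, even under adaptively chosen contexts. We deduce $\tilde O(d^3\sqrt T)$ regret for Thompson sampling with generalized linear rewards, up to a lower-order term. With a different exploration rule, the same population gives $\tilde O(\sqrt{d^3KT})$ regret for arbitrary bounded rewards and $K$ actions. The proof shows that selection in a Gaussian population acts as a cutting-plane method, provided that the covariance adapts more slowly than the mean.

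## 1 Introduction

Thompson sampling draws a parameter from the posterior and plays the action that is best for it. Outside conjugate models, evaluating the posterior generally requires a pass through all past data. Particle Thompson sampling avoids this cost by keeping finitely many parameters and updating their weights with the latest observation only [KBK+15, ZHCW22]. If the particles never move, however, the learner can only play actions favored by its initial draws, and its regret can be linear.

Zhou, Hajek, Choi and Walid [ZHCW22] proposed *regenerative* particle Thompson sampling: delete the particles of negligible weight and draw new ones from a Gaussian fitted to the population. Their evidence for regeneration is empirical. To our knowledge, it has remained open whether any rule of this kind gives $\sqrt T$ regret with a population polynomial in $d$ and $\log T$. The obstacle is that a newborn cannot be scored on discarded data. Each regeneration therefore distorts the posterior, and even a small persistent distortion can cause linear regret [PAD19].

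We answer this question positively for log-concave likelihoods. We do not show that the population approximates the posterior. We show that it never contracts away from the true parameter, and that it must contract whenever it has predicted badly for long enough.

The results are the following.

**Convergence of the regeneration dynamics —** Section 3 defines a birth-death process with $O(d\log T)$ particles. It regenerates $\tilde O(d^2)$ times and has cumulative squared Hellinger error $\tilde O(d^3)$ (Theorem 4.1). The likelihood need not be differentiable or curved. The norm of the parameter and the steepness of the model enter only through logarithms.

**Regret without history —** We obtain $\sqrt T$ regret for regenerative particle Thompson sampling with generalized linear rewards and action sets of any size (Theorem 4.3). With $K$ actions and inverse-gap exploration, the same rate holds for arbitrary bounded rewards (Theorem 4.4). We know of no earlier $\sqrt T$ guarantee for this class whose memory and update time are polynomial in $d$ and polylogarithmic in the horizon and the scale of the model.

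**Finite populations —** Section 5 shows that sampling errors cancel across generations, which is why a population nearly linear in $d$ suffices. As a by-product, a simple covariance matrix adaptation scheme minimizes nonsmooth convex functions in polynomial time (Corollary 5.2).

## 2 Related Works

The closest algorithm is that of [ZHCW22]. Ours differs in three respects. It fits a full covariance matrix and updates it slowly. It renews the whole population at once, in three independent groups. Finally, the particles that choose actions are overdispersed and have a floor on their weights. We make no claim about the original heuristic.

Ensemble sampling [LV17] also acts with finitely many parameters, and $O(d\log T)$ of them suffice in linear bandits [JLS24]. That analysis relies on exact least-squares updates. Langevin approximations [MPM+20, XZM+22] reach other smooth models but revisit past data. One-pass algorithms for generalized linear models [JBNW17, FAJC22, ZXZS25] use derivatives and curvature, and their bounds are polynomial in the norm of the parameter. For logistic models, logarithmic dependence on that norm is known from methods that retain the data [FKL+18, NOPS22, LYJ24]. Theorem 4.4 obtains polylogarithmic dependence in one pass. On their own model classes, the specialized methods have a better dependence on $d$ than ours.

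Our Gaussian update is the rank-$\mu$ update of covariance matrix adaptation [HMK03, OAAH17], a relative of the cross-entropy method. Slowing the variance update to prevent collapse is an established heuristic [KPR06]. The convergence proofs with full covariance adaptation that we know concern quadratic objectives and their monotone transforms, as in [Aki12].

Several ideas in the proofs come from elsewhere. The volume argument is that of the ellipsoid method [NY83]. Tracking a comparator in the metric of a slowly contracting Gaussian is central to online Newton methods for bandit convex optimization [LG23, BJLR26]. The matrix $H$ below records the convex influences of [DNS22], where total influence is also bounded using the inradius. The passage from estimation to regret uses optimism with constant probability [AG13, AL17] and inverse-gap weighting [AL99, FR20].

## 3 Particle Populations and Regeneration Dynamics

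### 3.1 Log-concave bandit models

In round $t=1,\dots,T$, the learner sees a context $x_t$ and picks an action $a_t$ from a finite set $\mathcal A(x_t)$. It then observes $y_t$, drawn from the density $p_{\theta^*}(\cdot\mid x_t,a_t)$. Contexts may depend on $\theta^*$ and on all earlier contexts, actions and observations. The mean reward is a known function $f_\theta(x,a)$, with $f_{\theta^*}\in[0,1]$. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_a f_{\theta^*}(x_t,a)-f_{\theta^*}(x_t,a_t)\Big).$$

**Assumption 3.1.** For every $\theta\in\mathbb R^d$, $p_\theta(\cdot\mid x,a)$ is a positive probability density. The map $\theta\mapsto\log p_\theta(y\mid x,a)$ is concave.

**Assumption 3.2.** There are known $D,G\ge1$ such that $|\theta^*|\le D$ and, for all $\theta,x,a$,

$$\mathrm{TV}\big(p_\theta(\cdot\mid x,a),\,p_{\theta^*}(\cdot\mid x,a)\big)\le G|\theta-\theta^*|.$$

Fix $T\ge2$ and $\delta\in(0,1/2]$, and set

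$$\Lambda=\Big\lceil C_0\log\frac{dGDT}{\delta}\Big\rceil,\quad N=d\Lambda,\quad R=400\,d\Lambda^2,\quad \lambda=\frac1{R\Lambda},\quad \varepsilon=\frac{\delta}{20\,dGT^2}.\tag{1}$$

Here $C_0$ is a sufficiently large absolute constant. In particular, $\Lambda\ge100$ and $\Lambda\ge\log(36RD/\varepsilon)$. The letters $c,C$ denote positive absolute constants independent of $C_0$, and $\tilde O$ hides powers of $\Lambda$. We write $\|v\|_A^2=v^\top Av$.

We call an event *negligible* if its probability is at most $CR^2T^2e^{-c\Lambda}$. The proofs exclude a bounded number of negligible events. We take $C_0$ large enough that their total probability is at most $\delta/2$.

### 3.2 Birth-death dynamics

Time is divided into generations. Generation $k$ has a birth distribution $q_k=\mathcal N(m_k,\Sigma_k)$, starting from $m_1=0$ and $\Sigma_1=D^2I$. At its start, we draw $4\Lambda$ *sentinels* and $N$ *breeders* independently from $q_k$. Each particle carries its score

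$$\ell_t(\theta)=\sum_{u\le t,\ u\text{ in the current generation}}\log p_\theta(y_u\mid x_u,a_u).$$

The sentinels decide when selection occurs and at what level. Let $b_t$ be their largest score and $s_t$ their $\Lambda$-th smallest. The generation ends at the first round with

$$b_t-s_t\ge\Lambda,\tag{2}$$

that is, when a quarter of the sentinels have become very unlikely. The breeders outside the convex set $S_k=\{\theta:\ell_t(\theta)\ge s_t\}$ then die. Writing $\operatorname{avg}$ for the average over the surviving breeders, we set

$$m_{k+1}=\operatorname{avg}\theta,\qquad \Sigma_{k+1}=(1-\lambda)\Sigma_k+\lambda\operatorname{avg}\,(\theta-m_k)(\theta-m_k)^\top.\tag{3}$$

If no breeder survives, we set $q_{k+1}=q_k$. The next generation is drawn from $q_{k+1}$ and starts with zero scores.

### 3.3 Mean-field description of selection

Work in coordinates where $q_k$ is the standard Gaussian measure $\gamma$. With infinitely many breeders, the survivors have law $\gamma(\cdot\mid S)$. For $Z$ with this law, define

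$$\mu=\mathbb EZ,\qquad H=I-\mathbb EZZ^\top,\qquad\Delta=\operatorname{tr}H.\tag{4}$$

The next birth distribution is then $\mathcal N(\mu,I-\lambda H)$.

**Proposition 3.3 (Selection by a Convex Set).** *Let $S$ be closed and convex, with $0.7\le\gamma(S)\le0.8$. Then $1/5\le\Delta\le d$. Moreover, every $v\in S$ with $|v|\le R$ satisfies*

$$\langle v,\mu\rangle\ge-\Delta,\qquad v^\top Hv\le R\big[\Lambda(2\Delta+\langle v,\mu\rangle)+1\big].\tag{5}$$

The proof is in Appendix A. The second inequality is the main point: selection cannot contract the population much along the direction of a distant point of $S$ without also moving the mean toward that point. With $\lambda=1/(R\Lambda)$, this movement compensates for the contraction, since (5) gives

$$-2\langle v,\mu\rangle+\lambda v^\top Hv\le-\langle v,\mu\rangle+2\Delta+\Lambda^{-1}\le3\Delta+\Lambda^{-1}.\tag{6}$$

The squared distance to $v$, measured in the metric of the population, thus grows by only $O(\Delta)$. Meanwhile $\log\det\Sigma$ falls by at least $\lambda\Delta$.

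## 4 Convergence and Regret with Regeneration

### 4.1 Estimation

An *acting rule* chooses $a_t$ from the context, the past observations, the current pair $(m_k,\Sigma_k)$ and its own randomness. It does not inspect the current sentinels or breeders. Define the Hellinger error by

$$h(\theta;x,a)^2=\int\Big(\sqrt{p_\theta(y\mid x,a)}-\sqrt{p_{\theta^*}(y\mid x,a)}\Big)^2dy,$$

and recall that $h$ dominates total variation. Let $h_t(\theta)=h(\theta;x_t,a_t)$, and let $k(t)$ be the generation of round $t$. The median error $\bar h_t$ of a newborn is the largest number such that $q_{k(t)}(h_t\ge\bar h_t)\ge1/2$.

**Theorem 4.1 (Convergence of the Regeneration Dynamics).** *Under Assumptions 3.1 and 3.2, for any acting rule, the following hold with probability at least $1-\delta$.*

1. *There are at most $R^2$ generations, and $\|\theta^*-m_k\|_{\Sigma_k^{-1}}\le R$ in each of them.*
2. *With $\mathcal E=13R^3\Lambda=O(d^3\Lambda^7)$,*

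$$\sum_{t=1}^T\big(h_t(m_{k(t)})^2+\bar h_t^2\big)\le\mathcal E.$$

The proof is in Appendix C. Rule (2) ensures that each $S_k$ contains a small neighborhood of $\theta^*$. The volume of the population cannot keep falling around such a neighborhood, which limits the number of generations. Within a generation, concavity shows that sentinels with similar scores cannot all be far behind $\theta^*$.

### 4.2 Thompson sampling

At the start of generation $k$, draw $N$ further particles $\tilde\theta_1,\dots,\tilde\theta_N$ independently from $\mathcal N(m_k,R^2\Sigma_k)$. We call them *actors*. In round $t$, choose actor $i$ with probability

$$\pi_i=\frac1{2N}+\frac12\,\frac{e^{\ell_{t-1}(\tilde\theta_i)}}{\sum_je^{\ell_{t-1}(\tilde\theta_j)}},\tag{7}$$

and play an action maximizing $f_{\tilde\theta_i}(x_t,\cdot)$. Scores are zero in the first round of a generation. The only property of (7) used in the proof is $\pi_i\ge1/(2N)$.

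**Assumption 4.2.** The mean reward is $f_\theta(x,a)=g(\langle\phi(x,a),\theta\rangle)$, where $g'>0$ and $|g''|\le g'$. There are $\alpha\in(0,1]$ and $\kappa\ge1$ such that, for all $\theta,x,a$, with $u=\langle\phi(x,a),\theta^*\rangle$,

$$g'(u)\ge1/\kappa,\qquad h(\theta;x,a)\ge\alpha\,g'(u)\min\{1,|\langle\phi(x,a),\theta-\theta^*\rangle|\}.$$

The last condition says that the observation is informative about the reward of the chosen action. The algorithm does not need to know $\alpha$ or $\kappa$.

**Theorem 4.3 (Regret of Regenerative Particle Thompson Sampling).** *Under Assumptions 3.1, 3.2 and 4.2, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le C\alpha^{-1}d^3\Lambda^6\sqrt T+C\alpha^{-2}\kappa^2d^6\Lambda^{12}.$$

### 4.3 General rewards

Suppose instead that there are $K$ actions and that the reward is any known function of $(x,a,y)$ with values in $[0,1]$. No actors are needed. Put $\hat f(a)=f_{m_k}(x_t,a)$, let $\hat a$ maximize $\hat f$, and set $\eta=\sqrt{KT/\mathcal E}$. Play each $a\ne\hat a$ with probability

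$$\pi(a)=\frac1{K+\eta(\hat f(\hat a)-\hat f(a))},\tag{8}$$

and play $\hat a$ with the remaining probability.

**Theorem 4.4 (Regret with General Rewards).** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, rule (8) satisfies*

$$\mathrm{Reg}_T\le C\sqrt{d^3\Lambda^7KT}.$$

Theorems 4.3 and 4.4 are proved in Appendix D.

## 5 From Mean-field Selection to Finite Populations

With $N$ breeders, the left side of (6) acquires an error of order $R/\sqrt N$. For our choice of $N$, this can exceed the drift. However, the sentinels choose $S_k$ without reference to the breeders, so the errors form a martingale. Over $R^2$ generations they sum to order $R^2/\sqrt N$, which is harmless.

We state this for general convex selections. Fix $\theta^\circ$ with $|\theta^\circ|\le D$, and let

$$W=\{\theta^\circ\pm\varepsilon e_i:1\le i\le d\}.$$

Call the selection by a closed convex set $S_k$ *admissible* if $W\subset S_k$ and $0.7\le q_k(S_k)\le0.8$.

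**Proposition 5.1 (Stability of the Finite Population).** *Run (3) with any closed convex sets $S_k$. Suppose that, given the earlier generations, the breeders of generation $k$ are independent of the pair formed by $S_k$ and the decision to end that generation. Then the following holds outside a negligible event. For every $k$ such that the first $k-1$ selections occur and are admissible,*

$$k\le R^2\qquad\text{and}\qquad\max_{w\in W}\|w-m_k\|_{\Sigma_k^{-1}}\le R.$$

**Corollary 5.2 (Convex Minimization).** *Let $F:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $\theta^\circ$ such that $|\theta^\circ|\le D$. Suppose that $F(\theta)-F(\theta^\circ)\le G|\theta-\theta^\circ|$ whenever $|\theta-\theta^\circ|\le1$. Use $-F$ as the score and end every generation immediately. With probability at least $1-\delta$, some sentinel in the first $R^2$ generations satisfies $F\le\min F+1/T$.*

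Here $T$ only sets the accuracy. The method uses $O(d^3\Lambda^5)$ evaluations of $F$ and depends on them only through comparisons. Both statements are proved in Appendix B.

## 6 Algorithm

**Algorithm 1: Regenerative particle Thompson sampling**

1. Set the parameters by (1). Put $m=0$ and $\Sigma=D^2I$.
2. Draw $4\Lambda$ sentinels and $N$ breeders from $\mathcal N(m,\Sigma)$, and $N$ actors from $\mathcal N(m,R^2\Sigma)$. Set all scores to zero.
3. Receive $x_t$, draw an actor by (7), play its greedy action $a_t$, and observe $y_t$.
4. Add $\log p_\theta(y_t\mid x_t,a_t)$ to the score of every particle $\theta$. Discard the observation.
5. If (2) fails, go to step 3. Otherwise, kill the breeders with score below $s_t$, update $(m,\Sigma)$ by (3), and go to step 2.

The population has at most $6d\Lambda$ members, so the memory is $O(d^2\Lambda)$ real numbers. Each round costs one likelihood evaluation per particle and one greedy maximization. A regeneration costs $O(d^3\Lambda)$ arithmetic operations. For Theorem 4.4, omit the actors and use (8) in step 3.

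## 7 Examples

In all three examples, feature vectors have norm at most one.

**Regression with log-concave noise.** Let $y=\langle\phi,\theta\rangle+\xi$, where $\xi$ has a known positive log-concave density with mean zero and variance one. Laplace noise is allowed. Such a density is unimodal and bounded by one, so we may take $G=1$. By Chebyshev's inequality, for each $r\le1$ some interval of length $r$ has mass at least $0.15r$. A shift by $r$ therefore changes the law by at least $0.15r$ in total variation. Theorem 4.3 applies with $g(u)=u$, $\kappa=1$ and $\alpha=0.15$.

**Logistic rewards.** Here $G=1$, and $|g(u+r)-g(u)|\ge g'(u)(1-e^{-|r|})$ gives $\alpha=1/2$. The leading term in Theorem 4.3 is free of $\kappa$ and polylogarithmic in $D$. With $K$ actions, Theorem 4.4 removes $\kappa$ altogether, although $\kappa$ may be exponential in $D$.

**Posted prices.** A buyer has value $\langle x,\theta^*\rangle+\sigma\xi$, with $\xi$ as above and known $\sigma\in(0,1]$. The learner offers one of $K$ prices in $[0,1]$ and sees only whether a sale occurs. Both outcome probabilities are log-concave in $\theta$, and we may take $G=1/\sigma$. Theorem 4.4 gives regret $\tilde O(\sqrt{d^3KT})$, polylogarithmic in $1/\sigma$.

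## 8 Conclusions

Regeneration gives particle Thompson sampling $\sqrt T$ regret with a population logarithmic in the horizon and no stored data. The mechanism is geometric: a convex selection moves the mean toward any distant point that it retains while contracting along its direction.

The guarantee concerns the rule in Algorithm 1 and requires a well-specified log-concave likelihood. The constants are large, and the powers of $d$ exceed those achievable in linear models. Closing this gap remains open, as does the treatment of multimodal likelihoods.

## A Proof of Proposition 3.3

**A positive functional.** Fix $w\in S$. By convexity, $S^\tau=w+(1+\tau)(S-w)$ contains $S$ for all $\tau\ge0$. Let $\psi$ be smooth, with $\psi$ and $\nabla\psi$ of at most exponential growth. Writing $\varphi_d$ for the density of $\gamma$,

$$\int_{S^\tau}\psi\,d\gamma=(1+\tau)^d\int_S(\psi\varphi_d)\big(z+\tau(z-w)\big)\,dz.$$

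By dominated convergence, the derivative at $\tau=0$ is $\gamma(S)J_w(\psi)$, where

$$J_w(\psi)=\mathbb E\Big[\psi(Z)\big(d-|Z|^2+\langle Z,w\rangle\big)+\langle\nabla\psi(Z),Z-w\rangle\Big].$$

Thus $J_w$ is linear, and $J_w(\psi)\ge0$ whenever $\psi\ge0$. In particular,

$$J_w(1)=\Delta+\langle w,\mu\rangle\ge0,$$

which is the first inequality in (5).

**The trace.** Clearly $\Delta\le d$. Let $\Phi$ be the standard normal distribution function, and write $\gamma(S)=\Phi(\rho)$, so that $\rho\in[1/2,1]$. Every closed half-space containing $S$ has measure at least $\Phi(\rho)$, and so contains the centered ball $B_\rho$. Hence $B_\rho\subset S$ and

$$(1+\tau)S=S+\tau S\supset S+B_{\tau\rho}.$$

The Gaussian isoperimetric inequality gives $\gamma((1+\tau)S)\ge\Phi(\rho+\tau\rho)$, with equality at $\tau=0$. Differentiating at zero,

$$\gamma(S)\Delta=\gamma(S)J_0(1)\ge\rho\,\Phi'(\rho)\ge\tfrac12\Phi'(\tfrac12)>0.17.$$

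Since $\gamma(S)\le0.8$, we obtain $\Delta\ge1/5$.

**The quadratic form.** Write $v=ru$ with $r=|v|$ and $|u|=1$, and put $\zeta(z)=\langle u,z\rangle$. From the definition of $J_w$,

$$J_0(\zeta)-J_v(\zeta)=r\big(1-\mathbb E\zeta(Z)^2\big)=r\,u^\top Hu.\tag{9}$$

We have $|\zeta|\le\Lambda+e^{|\zeta|-\Lambda}\le\Lambda+2e^{-\Lambda}\cosh\zeta$. For $w\in\{0,v\}$, positivity of $J_w$ therefore gives

$$|J_w(\zeta)|\le\Lambda J_w(1)+2e^{-\Lambda}J_w(\cosh\zeta).$$

In $L^2(\gamma)$, both $\cosh\zeta$ and $\sinh\zeta$ have norm at most $2.05$, and $d-|z|^2$ has norm $\sqrt{2d}$. By Cauchy–Schwarz,

$$J_w(\cosh\zeta)\le\frac{2.05}{0.7}\big(\sqrt{2d}+R+1+R\big)\le9R.$$

Substituting into (9), and using $e^\Lambda\ge36R$,

$$r\,u^\top Hu\le\Lambda(2\Delta+\langle v,\mu\rangle)+36Re^{-\Lambda}\le\Lambda(2\Delta+\langle v,\mu\rangle)+1.$$

The right side is nonnegative. Multiplying by $r\le R$ completes the proof. $\square$

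## B Proofs of Proposition 5.1 and Corollary 5.2

We use two standard facts [Ver18]. An $N\times d$ standard Gaussian matrix has operator norm at most $\sqrt N+\sqrt d+s$ with probability at least $1-2e^{-cs^2}$. Also, if $X$ is the centered average of $n$ independent copies of a variable with sub-exponential norm at most $L$, then

$$\mathbb Ee^{\nu X}\le e^{C\nu^2L^2/n}\ \ \text{for }|\nu|\le cn/L,\qquad \mathbb P(|X|>s)\le2e^{-cn\min(s^2/L^2,\,s/L)}.\tag{10}$$

Conditioning on an event of probability at least $0.7$ increases a sub-exponential norm by at most an absolute factor.

### B.1 Proof of Proposition 5.1

In generation $k$, use the coordinates $z=\Sigma_k^{-1/2}(\theta-m_k)$. Define $\mu_k,H_k,\Delta_k$ by (4) for the image of $S_k$. Let

$$\hat\mu_k=\operatorname{avg}z,\qquad\hat H_k=I-\operatorname{avg}zz^\top,\qquad v_k(w)=\Sigma_k^{-1/2}(w-m_k).$$

The update (3) gives $\Sigma_{k+1}=\Sigma_k^{1/2}(I-\lambda\hat H_k)\Sigma_k^{1/2}$ and

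$$|v_{k+1}|^2=(v_k-\hat\mu_k)^\top(I-\lambda\hat H_k)^{-1}(v_k-\hat\mu_k).\tag{11}$$

Let $\mathcal G_k$ record the earlier generations, whether generation $k$ ends, the set $S_k$, and the indices of the surviving breeders. Given $\mathcal G_k$, the survivors are independent with law $q_k(\cdot\mid S_k)$.

**Bounds within a generation.** Outside a negligible event, every selection $k\le R^2$ with $q_k(S_k)\ge0.7$ has at least $N/2$ survivors and satisfies

$$\|\operatorname{avg}zz^\top\|\le3,\qquad|\operatorname{tr}\hat H_k-\Delta_k|\le1/10.\tag{12}$$

The survivor count follows from Hoeffding's inequality. For the first bound in (12), dominate the sum over survivors by the sum over all breeders, which gives

$$\|\operatorname{avg}zz^\top\|\le\frac2N\big(\sqrt N+\sqrt d+0.1\sqrt N\big)^2\le3.$$

For the second, $|z|^2-d$ has sub-exponential norm at most $C\sqrt d$. By (10), the failure probability is at most $2e^{-cN/d}=2e^{-c\Lambda}$. Note that (12) implies $|\hat\mu_k|^2\le3$ and $-2I\preceq\hat H_k\preceq I$.

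**Cancellation across generations.** For $w\in W$ and $v=v_k(w)$, define

$$X_k(w)=-2\langle v,\hat\mu_k-\mu_k\rangle+\lambda v^\top(\hat H_k-H_k)v$$

if selection $k$ occurs, $q_k(S_k)\ge0.7$, at least $N/2$ breeders survive, and $|v|\le R$. These conditions are $\mathcal G_k$-measurable. Otherwise set $X_k(w)=0$.

In the first case, $X_k(w)$ is a centered average of the function $-2\langle v,z\rangle-\lambda\langle v,z\rangle^2$. Its sub-exponential norm is at most $C(R+\lambda R^2)\le CR$. By (10),

$$\mathbb E[e^{\nu X_k(w)}\mid\mathcal G_k]\le e^{C\nu^2R^2/N}\qquad\text{for }0\le\nu\le cN/R.$$

Take $\nu=c'N/R^2$, with $c'$ a small absolute constant. Ville's maximal inequality for nonnegative supermartingales gives

$$\mathbb P\Big(\max_{k\le R^2}\sum_{j\le k}X_j(w)>R^2/2\Big)\le e^{C\nu^2R^4/N-\nu R^2/2}\le e^{-cN}.\tag{13}$$

We exclude this event for each of the $2d$ points of $W$. The rest of the argument is deterministic.

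**One admissible step.** Suppose that $k\le R^2$, selection $k$ is admissible, and $v=v_k(w)$ has norm at most $R$. Apply the inequality $(1-x)^{-1}\le1+x+2x^2$, valid for $x\le1/2$, in (11). Dropping the index $k$ on the right,

$$|v_{k+1}|^2\le|v|^2-2\langle v,\hat\mu\rangle+\lambda v^\top\hat Hv+\Big[|\hat\mu|^2-2\lambda v^\top\hat H\hat\mu+\lambda\hat\mu^\top\hat H\hat\mu+8\lambda^2|v-\hat\mu|^2\Big].$$

The bracket is at most $3+8/\Lambda+3\lambda+32/\Lambda^2\le3.2$. By (6) and $\Delta_k\ge1/5$,

$$|v_{k+1}|^2\le|v_k|^2+3\Delta_k+4+X_k(w)\le|v_k|^2+23\Delta_k+X_k(w).\tag{14}$$

By (12), we also have

$$\log\det\Sigma_{k+1}-\log\det\Sigma_k\le-\lambda\operatorname{tr}\hat H_k\le-\lambda\Delta_k/2.\tag{15}$$

**Induction.** Initially $|v_1(w)|\le2$. Suppose that the conclusion holds for generations $1,\dots,k$ and that the first $k$ selections are admissible.

Both points $\theta^\circ\pm\varepsilon e_i$ lie within distance $R$ of $m_k$ in the norm $\|\cdot\|_{\Sigma_k^{-1}}$. Hence every diagonal entry of $\Sigma_k^{-1}$ is at most $(R/\varepsilon)^2$. Hadamard's inequality gives $\det\Sigma_k\ge(\varepsilon/R)^{2d}$. Summing (15),

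$$\sum_{j<k}\Delta_j\le\frac{4d}{\lambda}\log\frac{RD}{\varepsilon}\le4dR\Lambda^2=\frac{R^2}{100}.$$

Since each $\Delta_j\ge1/5$, it follows that $k+1\le2+R^2/20\le R^2$. Summing (14), and using (13) and $\Delta_k\le d$,

$$|v_{k+1}(w)|^2\le4+23\Big(\frac{R^2}{100}+d\Big)+\frac{R^2}2\le R^2.$$

This completes the induction. $\square$

### B.2 The sentinel threshold

**Lemma B.1.** *Let $\ell:\mathbb R^d\to\mathbb R$ be a fixed concave function, and let $q$ be a nondegenerate Gaussian. Among the scores of $4\Lambda$ independent draws from $q$, let $b$ be the largest and $s$ the $\Lambda$-th smallest. With probability at least $1-2e^{-\Lambda/50}$,*

$$q(\ell\ge s)\ge0.7,\qquad q(\ell>b)\le0.05,$$

*and in addition $q(\ell\ge s)\le0.8$ if $s<\sup\ell$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, with the stated probability the empirical and true distribution functions of $\ell$ differ by at most $0.05$ everywhere. This gives the two displayed bounds, and also $q(\ell>s)\le0.8$. If $s<\sup\ell$, concavity places $\{\ell=s\}$ in the boundary of the convex set $\{\ell\ge s\}$. That boundary has measure zero. $\square$

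### B.3 Proof of Corollary 5.2

Exclude the negligible events of Proposition 5.1 and of Lemma B.1 in the first $R^2$ generations. Suppose that every sentinel in these generations has $F>\min F+1/T$. Since $F\le\min F+G\varepsilon\le\min F+1/T$ on $W$, every $S_k$ contains $W$. Each threshold is below $\sup(-F)$, so Lemma B.1 shows that all $R^2$ selections are admissible. This contradicts Proposition 5.1 at $k=R^2+1$. $\square$

## C Proof of Theorem 4.1

Take $\theta^\circ=\theta^*$. Breeders affect nothing before their generation ends, so Proposition 5.1 applies. In the union bounds below, we use that there are at most $T$ generations.

**Step 1: the sentinels are representative.** Condition on the past at the start of a generation. Consider the process in which this generation continues until round $T$, whatever the sentinel scores. Its data are independent of the sentinels, and it agrees with the actual process through the round in which (2) first holds. Condition on these data and apply Lemma B.1 to each $\ell_t$. By a union bound, outside a negligible event, the conclusions of the lemma hold in every round of every actual generation.

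**Step 2: all selections are admissible.** For each sentinel $\theta$, the likelihood ratio $e^{\ell_t(\theta)-\ell_t(\theta^*)}$ is a nonnegative martingale that starts at one. By Ville's inequality, outside a negligible event,

$$b_t\le\ell_t(\theta^*)+\Lambda-2\qquad\text{for all }t.\tag{16}$$

Now fix $w\in W$. On the set where $p_w<(1-1/T)p_{\theta^*}$, we have $p_{\theta^*}\le T(p_{\theta^*}-p_w)$. The conditional probability that $y_t$ falls in this set is therefore at most $T\cdot\mathrm{TV}\le TG\varepsilon$. The union over $w$ and $t$ has probability at most $2dT^2G\varepsilon=\delta/10$. Outside this union,

$$\ell_t(w)\ge\ell_t(\theta^*)+T\log(1-1/T)\ge\ell_t(\theta^*)-2.\tag{17}$$

When a generation ends, (2), (16) and (17) give $s_t\le b_t-\Lambda\le\ell_t(w)$. Thus $W\subset S_k$. Since $s_t<b_t$, Step 1 gives $q_k(S_k)\in[0.7,0.8]$. Every selection is therefore admissible. As $\theta^*$ is the average of $W$, Proposition 5.1 proves the first claim.

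**Step 3: a continuing generation fits the data.** Suppose that generation $k$ does not end in round $t$. Put $S=\{\ell_t\ge s_t\}$, so that $q_k(S)\ge0.7$. We claim that

$$\ell_t(\theta^*)-\ell_t(\theta)\le2R\Lambda\qquad\text{for all }\theta\in S.\tag{18}$$

Let $\tau=1/(2R)$ and $S'=(1-\tau)S+\tau\theta^*$. In standardized coordinates, $\theta^*$ becomes a vector $v$ with $|v|\le R$, and

$$\mathrm{KL}\big(\mathcal N(\tau v,(1-\tau)^2I)\,\big\|\,\gamma\big)\le\tfrac12\tau^2R^2+\tfrac32d\tau^2\le\tfrac14.$$

The first Gaussian assigns mass $q_k(S)\ge0.7$ to the image of $S'$. By Pinsker's inequality, $q_k(S')\ge0.7-\sqrt{1/8}>0.3$.

If (18) failed, we would have $\ell_t(\theta^*)-s_t>2R\Lambda$. By concavity, every point of $S'$ would then satisfy

$$\ell_t\ge s_t+\tau(\ell_t(\theta^*)-s_t)>s_t+\Lambda>b_t.$$

This contradicts $q_k(\ell_t>b_t)\le0.05$, and proves (18). We also have $m_k\in S$, because a closed convex set of Gaussian measure greater than $1/2$ contains the center.

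**Step 4: from likelihood to Hellinger error.** Sums over $u$ now run over the rounds of generation $k$ up to $t$. The conditional expectation of $\sqrt{p_\theta/p_{\theta^*}}$ in round $u$ is $1-h_u(\theta)^2/2$. Hence

$$M_t(\theta)=\exp\Big(\tfrac12\big[\ell_t(\theta)-\ell_t(\theta^*)\big]+\tfrac12\sum_uh_u(\theta)^2\Big)$$

is a nonnegative supermartingale, as in the usual Hellinger analysis of likelihood methods [Zha06]. Outside a negligible event, both $M_t(m_k)$ and $\int M_t\,dq_k$ stay below $e^\Lambda$ in every generation.

Combining the first bound with (18) gives

$$\sum_uh_u(m_k)^2\le2R\Lambda+2\Lambda.$$

Combining the second with (18), and applying Jensen's inequality under $q_k(\cdot\mid S)$, gives

$$\sum_u\int_Sh_u^2\,dq_k\le2R\Lambda+2\Lambda+1.$$

For each $u$, the set $S\cap\{h_u\ge\bar h_u\}$ has mass at least $0.2$. Therefore $\sum_u\bar h_u^2\le5(2R\Lambda+2\Lambda+1)$.

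The round in which the generation ends contributes at most $4$ more, since $h^2\le2$. Each generation thus contributes at most

$$6(2R\Lambda+2\Lambda+1)+4\le13R\Lambda.$$

Summing over at most $R^2$ generations proves the second claim. The excluded events have total probability at most $\delta/2+\delta/10$. $\square$

## D Proofs of Theorems 4.3 and 4.4

We work on the event constructed in Appendix C. Every further event that we exclude is negligible.

### D.1 Proof of Theorem 4.3

Write $\tilde\theta_i=m_k+R\Sigma_k^{1/2}z_i$, with $z_i$ standard Gaussian. Outside a negligible event, every generation satisfies

$$\max_i|z_i|\le\sqrt d+\sqrt\Lambda,\qquad\inf_{|e|=1}\frac1N\#\{i:\langle e,z_i\rangle\ge1\}\ge0.1.\tag{19}$$

The first bound is Gaussian concentration. For the second, half-spaces have VC dimension $d+1$. Their empirical measures therefore deviate uniformly by at most $C\sqrt{d/N}+0.01$, with probability at least $1-e^{-cN}$ [Ver18]. This deviation is below $0.05$ when $C_0$ is large, while $1-\Phi(1)>0.15$.

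Fix a round in generation $k$, and set

$$u_a=\langle\phi(x_t,a),\theta^*\rangle,\qquad\sigma_a=\|\phi(x_t,a)\|_{\Sigma_k},\qquad\beta=3R\sqrt{d\Lambda}.$$

By (19) and the first part of Theorem 4.1,

$$|\langle\phi(x_t,a),\tilde\theta_i\rangle-u_a|\le\beta\sigma_a\qquad\text{for all }i,a.\tag{20}$$

Let $a^*$ be an optimal action. Let $a(i)$ be the greedy action of actor $i$, and put $V_i=\max_a\langle\phi(x_t,a),\tilde\theta_i\rangle$. Call actor $i$ *optimistic* if $V_i\ge u_{a^*}$. Since

$$u_{a^*}\le\langle\phi(x_t,a^*),m_k\rangle+R\sigma_{a^*},$$

(19) shows that at least $N/10$ actors are optimistic. By (7), their total weight is at least $1/20$.

Define

$$B(a)=\min\{1,\ g(u_a+\beta\sigma_a)-g(u_a-\beta\sigma_a)\}.$$

For any actor $i$ and any optimistic actor $j$, (20) gives

$$u_{a^*}\le u_{a(j)}+\beta\sigma_{a(j)},\qquad u_{a(j)}-\beta\sigma_{a(j)}\le V_i\le u_{a(i)}+\beta\sigma_{a(i)}.$$

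Split the regret of $a(i)$ at $g(V_i)$. Since $g$ is increasing and the regret is at most one,

$$g(u_{a^*})-g(u_{a(i)})\le B(a(j))+B(a(i)).$$

Choose the optimistic $j$ with the smallest $B(a(j))$, and average over $i\sim\pi$. The conditional expected regret of the round is then at most $21\sum_i\pi_iB(a(i))$. Write $B_t$ for the value of $B$ at the action played. Azuma's inequality gives, outside a negligible event,

$$\mathrm{Reg}_T\le21\sum_tB_t+C\sqrt{T\Lambda}.\tag{21}$$

Let $\omega_t=g'(u_{a_t})\min\{1,\sigma_{a_t}\}$. The condition $|g''|\le g'$ implies

$$g(u+r)-g(u-r)\le2g'(u)(e^r-1)\le4g'(u)r\qquad\text{for }0\le r\le1.$$

Thus $B_t\le4\beta\omega_t$ when $\beta\sigma_{a_t}\le1$. When $\beta\sigma_{a_t}>1$, we have $\kappa\beta\omega_t\ge1$. In both cases,

$$B_t\le4\beta\omega_t+\kappa^2\beta^2\omega_t^2.\tag{22}$$

Under $q_k$, the variable $\langle\phi(x_t,a_t),\theta-\theta^*\rangle$ is Gaussian with standard deviation $\sigma_{a_t}$. Its absolute value is at least $\sigma_{a_t}/2$ with probability greater than $1/2$. Assumption 4.2 therefore gives $\bar h_t\ge\alpha\omega_t/2$, and Theorem 4.1 yields $\sum_t\omega_t^2\le4\mathcal E/\alpha^2$. By (21), (22) and Cauchy–Schwarz,

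$$\mathrm{Reg}_T\le C\alpha^{-1}\beta\sqrt{T\mathcal E}+C\alpha^{-2}\kappa^2\beta^2\mathcal E.$$

Since $\beta^2\mathcal E\le Cd^6\Lambda^{12}$, the theorem follows. $\square$

### D.2 Proof of Theorem 4.4

We recall the argument of [FR20]. Fix a round, and let $a^*$ be an optimal action. Put $e_a=\hat f(a)-f_{\theta^*}(x_t,a)$ and $\Gamma_a=\hat f(\hat a)-\hat f(a)$. The conditional expected regret equals

$$\sum_a\pi(a)\Gamma_a+\sum_a\pi(a)e_a-e_{a^*}-\Gamma_{a^*}.$$

Let $Q_t=\sum_a\pi(a)e_a^2$. By (8), the first sum is at most $(K-1)/\eta$. The second is at most $\eta Q_t/2+1/(2\eta)$. We also have $1/\pi(a^*)\le K+\eta\Gamma_{a^*}$, including when $a^*=\hat a$, because $\pi(\hat a)\ge1/K$. Therefore

$$-e_{a^*}\le\frac\eta2\pi(a^*)e_{a^*}^2+\frac1{2\eta\pi(a^*)}\le\frac\eta2Q_t+\frac K{2\eta}+\frac{\Gamma_{a^*}}2.$$

The conditional expected regret is thus at most $2K/\eta+\eta Q_t$.

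Rewards lie in $[0,1]$, so $|e_{a_t}|\le h_t(m_{k(t)})$. Theorem 4.1 then gives $\sum_te_{a_t}^2\le\mathcal E$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp\sum_{u\le t}(Q_u/2-e_{a_u}^2)$ is a supermartingale. Outside a negligible event, it follows that

$$\sum_tQ_t\le2\mathcal E+2\Lambda.$$

A final application of Azuma's inequality gives

$$\mathrm{Reg}_T\le\frac{2KT}\eta+\eta(2\mathcal E+2\Lambda)+C\sqrt{T\Lambda}\le C\sqrt{KT\mathcal E}\le C\sqrt{d^3\Lambda^7KT}.\qquad\square$$
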